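# Minimax Limits of Gaussian and Bootstrap Approximation for Linear Stochastic Approximation with One Query per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear stochastic approximation methods that evaluate each observation at a single point. We determine how accurately such a method can do two things at once: follow the Polyak–Juditsky normal law, and report the distribution of its own error. Over all adaptive algorithms, the minimax value of the larger of the two errors in convex distance is of order $\min\{1,d^{5/6}n^{-1/3}\}$. This holds for every dimension $d$ and sample size $n$, with no logarithmic factors. The lower bound comes from a trade-off: if the estimator is within a small distance $\Delta$ of its normal limit, then every estimate of that limit has error at least of order $\min\{1,d^{5/4}(n\Delta)^{-1/2}\}$. In fixed dimension, two evaluations per observation reduce both errors to $n^{-1/2}$ up to logarithms. We also show that an efficient procedure can reach the $n^{-1/2}$ accuracy of the multiplier bootstrap only by reusing a constant fraction of the sample.

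## 1 Introduction

Linear stochastic approximation (LSA) solves a system $\bar A\theta^\star=\bar b$ in $\mathbb R^d$ from i.i.d. pairs $(A_k,b_k)$ with mean $(\bar A,\bar b)$. Its iterates and their Polyak–Ruppert averages are

$$\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=n^{-1}\sum_{k=0}^{n-1}\theta_k. \tag{1.1}$$

Let $\Sigma_\varepsilon$ be the covariance of $\varepsilon_k=A_k\theta^\star-b_k$. For suitable steps $\alpha_k\asymp k^{-\gamma}$, Polyak and Juditsky [18] showed that

$$\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad \Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}. \tag{1.2}$$

Butyrin, Moulines, Naumov, Samsonov, Shao and Zhang [6] proved two quantitative results in convex distance. First, (1.2) holds at rate $n^{-1/3}$ when $\gamma=2/3$. Second, the multiplier bootstrap of [10] approximates the law of $\sqrt n(\bar\theta_n-\theta^\star)$ at a rate approaching $n^{-1/2}$. They asked whether the exponent $1/3$ is optimal. For the Gaussian approximation alone it is not: Butyrin, Moulines, Naumov and Samsonov [7] recently obtained $n^{-1/2}$ for both errors at $\gamma=1/2$.

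The two results use the data differently. Recursion (1.1) sees the $k$-th observation only through one vector $A_kx-b_k$. The bootstrap evaluates the same observation again at the iterate of every replicate. This is impossible when responses come from a physical experiment, as in Robbins and Monro [20], or from a simulator whose randomness cannot be replayed.

We ask how far the two results can be improved together by a method that has only the access used by (1.1). Step sizes, weights, momentum, preconditioning and exploration may all be chosen adaptively. For this joint problem, $1/3$ is the optimal exponent. Our contributions are the following.

- We prove a trade-off, valid for every such algorithm, between the accuracy of the normal approximation and the accuracy with which the normal limit can be estimated (Theorem 1). The hard models have bounded noise and the dimension scaling used in [6].
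- We give a procedure that attains the trade-off (Theorem 2). The minimax joint error is therefore of order $\min\{1,d^{5/6}n^{-1/3}\}$ for all $n$ and $d$ (Corollary 1). Equivalently, joint accuracy $\epsilon$ takes order $d^{5/2}\epsilon^{-3}$ observations.
- We quantify the value of reusing observations (Theorem 3 and Proposition 1). The bootstrap rate $n^{-1/2}$ requires order $n$ reused observations, and one extra query per observation suffices up to logarithms.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The convex distance is $\rho(\mu,\nu)=\sup|\mu(B)-\nu(B)|$, with the supremum over convex Borel sets $B$. Random vectors may stand for their laws, and $\zeta\sim\mathcal N(0,I_d)$. The letters $c,K$ denote positive universal constants, and $C$ depends only on the parameter $L$ below. Constants without a subscript may change from line to line.

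## 2 Related works

Convex-distance bounds for (1.2) were obtained in [21, 26, 6] using the inequality of Shao and Zhang [22]. Dimension-explicit bounds for temporal difference learning appear in [8]. For each fixed model and $1/2\le\gamma<1$, the exact order is $n^{\gamma-1}$ [7]. The lower bounds in this line of work concern the particular recursion (1.1).

Two recent papers are closest to this one. Ni and Huo [16] showed that the minimax rate for estimating $\Sigma_\infty$ from a stochastic gradient trajectory with steps $k^{-\gamma}$, $1/2<\gamma<1$, is $n^{-(1-\gamma)/2}$. Belomestny, Naumov and Samsonov [3] introduced a joint criterion, the larger of the Gaussian approximation error and the variance estimation error, on which ours is modelled. For the same schedules, they bounded it below by order $n^{1/2-\gamma}+n^{-(1-\gamma)/2}$ on a scalar class containing a nonlinear objective, without a matching upper bound.

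Both papers fix the algorithm that generates the queries, so its Fisher information can be computed directly. Here the algorithm is arbitrary, and the bound on its information must be deduced from the accuracy of its normal approximation. Theorem 2 also shows that, on linear problems, other query rules pass the $n^{-1/4}$ barrier of those schedules.

The conflict between querying near a root and learning the slope there is classical; see Lai and Robbins [15] and Raginsky and Rakhlin [19]. Trade-offs between regret and estimation error are known in dynamic pricing [14], where the van Trees inequality [11] is used in a similar way, and in bandits [23]. In those problems the objective charges for exploration explicitly. In ours the location of a query is free, and only the law of the final estimator is constrained. We derive the charge from a quantitative, dimension-explicit analogue of Hájek's convolution theorem [12].

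The upper bound uses known ideas. Slope estimation by probing goes back to Venter [25], random-sign probes to Spall [24], and feedback of accumulated responses to Bather [2]. Passing from a Wasserstein bound to the convex distance follows Zhai [27].

## 3 Main results

Our assumptions are a uniform version of those in [6], with the scaling $\sup|\varepsilon|\lesssim\sqrt d$ considered there.

**A1.** The pairs $(A_k,b_k)\in\mathbb R^{d\times d}\times\mathbb R^d$ are i.i.d. with law $\pi$.

**A2($L$).** Almost surely, $\|A_1\|\le L$ and $|\varepsilon_1|\le L\sqrt d$. Moreover,

$$\bar A+\bar A^\top\succeq 2L^{-1}I,\qquad |\theta^\star|\le L\sqrt d,\qquad L^{-1}I\preceq\Sigma_\varepsilon\preceq LI.$$

Let $\mathcal P_d(L)$ be the set of laws $\pi$ satisfying A2($L$).

A *one-query procedure* has a random seed $U$, independent of the data. In round $k=1,\dots,n$ it chooses $x_k\in\mathbb R^d$ as a measurable function of $U$ and the earlier responses, and receives

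$$Y_k=A_kx_k-b_k.$$

From the *transcript* $(U,Y_1,\dots,Y_n)$ it computes an estimate $\hat\theta$ and a probability measure $\hat\nu$ on $\mathbb R^d$. It may know $n$, $d$ and $L$, and its memory and computation are unrestricted.

Let $\nu_\pi$ be the law of $\sqrt n(\hat\theta-\theta^\star)$ under $\pi$. With suprema over $\pi\in\mathcal P_d(L)$, define

$$\Delta_{\rm G}=\sup_\pi\rho\big(\nu_\pi,\mathcal N(0,\Sigma_\infty)\big),\qquad \Delta_{\rm B}=\sup_\pi\mathbb E_\pi\,\rho(\hat\nu,\nu_\pi),\qquad \Delta_\Sigma=\sup_\pi\mathbb E_\pi\,\rho\big(\hat\nu,\mathcal N(0,\Sigma_\infty)\big).$$

The first two correspond to the errors bounded in Theorems 3 and 4 of [6], where $\hat\nu$ is the conditional bootstrap law. The third measures estimation of the limit. By the triangle inequality, $\Delta_\Sigma\le\Delta_{\rm G}+\Delta_{\rm B}$.

### 3.1 Lower bound for one-query procedures

**Theorem 1.** *There are universal constants $L_0,c>0$ with the following property. Let $L\ge L_0$ and $n,d\ge1$. Every one-query procedure with $\Delta_{\rm G}\le c$ satisfies*

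$$\Delta_\Sigma\ \ge\ c\,\min\Big\{1,\ \frac{d^{5/4}}{\sqrt{n\,\Delta_{\rm G}}}\Big\}. \tag{3.1}$$

The proof, in Section 5.1, has three steps. An accurate normal approximation forces $\hat\theta$ to be close to a linear statistic of the full data. A query far from the root hides part of that statistic behind the noise in $A_k$, so the procedure can afford only about $m=n\Delta_{\rm G}/\sqrt d$ such queries. Finally, $m$ distant queries determine $\bar A$ only up to Frobenius error $d/\sqrt m$.

**Remark 1.** Take $\hat\nu=\mathcal N(0,\hat\Sigma)$ and apply (F1) of Section 5.4. It follows that (3.1) also bounds the worst-case value of $\mathbb E\|\Sigma_\infty^{-1/2}\hat\Sigma\,\Sigma_\infty^{-1/2}-I\|_F$ for every covariance estimator $\hat\Sigma\succ0$.

### 3.2 A matching procedure

Fix an integer $1\le m\le n/2$ and put $N=n-m$ and $N_1=\lfloor N/2\rfloor$. Set

$$p=\max\{2,\log n\},\qquad k_0=\lceil C_\star p\rceil,\qquad \alpha_k=\frac{2L}{k+k_0},$$

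where $C_\star$ depends only on $L$ and is fixed in Appendix B. Write $S_k=Y_1+\dots+Y_k$ and $\theta_0=0$. The *main run* is

$$\begin{aligned} &x_k=\theta_{k-1},\quad \theta_k=\theta_{k-1}-\alpha_kY_k, && 1\le k\le N_1,\\ &x_k=\theta_{N_1}-\alpha_{N-k}S_{k-1}, && N_1<k\le N. \end{aligned} \tag{3.2}$$

The estimate is $\hat\theta=N^{-1}\sum_{k\le N}x_k$. The second half of the run steers $S_k$ back towards zero, which makes the plain average efficient without knowledge of $\bar A$.

In the last $m$ rounds, query independent uniform vectors $x_k\in\{-1,1\}^d$. Let $\hat A$ be the Frobenius projection of $m^{-1}\sum_{k>N}Y_kx_k^\top$ onto the convex set $\{A:\|A\|\le L,\ A+A^\top\succeq2L^{-1}I\}$. Let $\hat\Sigma_\varepsilon$ be the projection of $N^{-1}\sum_{k\le N}Y_kY_k^\top$ onto $\{\Sigma:L^{-1}I\preceq\Sigma\preceq LI\}$. Put $\hat\Sigma=\hat A^{-1}\hat\Sigma_\varepsilon\hat A^{-\top}$ and

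$$\delta_{n,d}=\min\Big\{\frac{d^{5/6}}{n^{1/3}},\ \frac{d^{7/4}+d\log^{3/2}n}{\sqrt n}\Big\}.$$

**Theorem 2.** *Let $L\ge1$. With $\hat\nu=\mathcal N(0,\frac nN\hat\Sigma)$, this procedure satisfies*

$$\Delta_{\rm G}\le C\Big(\frac{\sqrt d\,m}{n}+\delta_{n,d}\Big),\qquad \Delta_{\rm B}\le C\Big(\frac d{\sqrt m}+\delta_{n,d}\Big).$$

*With $\hat\nu=\mathcal N(0,\hat\Sigma)$ instead, it satisfies $\Delta_\Sigma\le Cd\,(m^{-1/2}+\sqrt{p/n})$.*

**Corollary 1.** *For $L\ge L_0$ and all $n,d\ge1$,*

$$c\,\min\Big\{1,\frac{d^{5/6}}{n^{1/3}}\Big\}\ \le\ \inf\,\max\{\Delta_{\rm G},\Delta_{\rm B}\}\ \le\ C\min\Big\{1,\frac{d^{5/6}}{n^{1/3}}\Big\},$$

*where the infimum is over all one-query procedures.*

Both statements are proved in Section 5.2.

**Remark 2.** The obstruction is caused by the noise in $A_k$. If $A_k\equiv\bar A$, then $d$ queries at $n$ times the basis vectors recover $\bar A$ within Frobenius error $Cd/n$. The proof of Theorem 2 then bounds both errors by $C\delta_{n,d}$. Thus bounded models with purely additive noise cannot give Corollary 1.

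**Discussion.** Both errors can tend to zero exactly when $d=o(n^{2/5})$. The bound (3.1) is also sharp away from the balance point. For $C\delta_{n,d}\le g\le c/p$, taking $m$ to be a small multiple of $ng/\sqrt d$ gives $\Delta_{\rm G}\le g$ and $\Delta_\Sigma\le Cd^{5/4}(ng)^{-1/2}$.

In fixed dimension, any improvement of the Gaussian approximation beyond $n^{-1/3}$ must be paid for in the other error. For example, a one-query procedure with $\Delta_{\rm G}=O(n^{-1/2})$ has $\Delta_{\rm B}\gtrsim n^{-1/4}$. These bounds concern approximation of a distribution. They do not bound the unconditional coverage error of a given confidence set, in which estimation errors may cancel.

## 4 Multiplier bootstrap and reuse of observations

A procedure has *reuse $r$*, where $0\le r\le n$, if in at most $r$ rounds it receives the whole pair $(A_k,b_k)$ instead of $Y_k$. It makes this choice at the start of the round, using the past. Seeing the pair is at least as informative as any number of queries to it. One-query procedures have $r=0$, and the multiplier bootstrap has $r=n$.

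**Theorem 3.** *Let $L\ge L_0$ and $n,d\ge1$. Every procedure with reuse $r$ and $\Delta_{\rm G}\le c$ satisfies*

$$\Delta_\Sigma\ge c\,\min\Big\{1,\ \frac{d^{5/4}}{\sqrt{n\Delta_{\rm G}}},\ \sqrt{\frac dr}\Big\} \tag{4.1}$$

*and*

$$\Delta_{\rm B}\ge\frac{c}{\sqrt{1+n\Delta_{\rm G}+r}}. \tag{4.2}$$

Inequality (4.2) needs a separate argument, because it remains valid when $\Delta_{\rm G}$ is much larger than $\Delta_{\rm B}$.

**Proposition 1.** *For $1\le r\le n$ there is a procedure with reuse $r$ such that $\Delta_{\rm G}\le C\delta_{n,d}$ and $\Delta_{\rm B}\le C(\sqrt{d/r}+\delta_{n,d})$. There is also a procedure making two queries to each observation such that $\max\{\Delta_{\rm G},\Delta_{\rm B}\}\le C\delta_{n,d}$.*

**Discussion.** Suppose that $\Delta_{\rm G}\to0$, however slowly. By (4.2), the bootstrap rate $\Delta_{\rm B}=O(n^{-1/2})$ then forces $\liminf r/n>0$. In particular, no efficient method based on a single trajectory attains it. By (4.1), in fixed dimension the joint rate remains $n^{-1/3}$ as long as $r=O(n^{2/3})$.

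## 5 Proofs

### 5.1 Proofs of Section 3.1

We allow reuse $r$ throughout, so the argument proves (4.1) as well as Theorem 1. Lemmas 1–4 are proved in Appendix A.

**The hard models.** Let $g$ be the density of a $d\times(d+1)$ matrix with independent $\mathcal N(0,1/d)$ entries. Define a probability density by

$$f_0(M)\propto\chi(M)^2g(M),\qquad \chi(M)=\min\{1,(6-\|M\|)_+\}.$$

It is invariant under left and right multiplication by orthogonal matrices. Hence the entries of $M$ are centered and uncorrelated, with a common variance that we call $\lambda^{-2}$.

Let $M^\circ$ consist of the first $d$ columns of $M$. Let $b=\lambda Me_{d+1}$, where $e_{d+1}$ is the last basis vector, so that $b$ has identity covariance under $f_0$. For $|\eta|\le1/(21\sqrt d)$ put

$$f_\eta=f_0\exp\{\langle\eta,b\rangle-\psi(\eta)\},$$

where $\psi(\eta)$ normalizes the density. For symmetric $H$ with $\|H-I\|\le1/4$, let $\pi_{H,\eta}$ be the law of $(H+M^\circ,\,b)$ when $M\sim f_\eta$.

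The Fisher information of a density $f$ in a unit direction $u$ means $\int(\partial_uf)^2/f$.

**Lemma 1.** *For all such $H$ and $\eta$, the following hold.*

(i) *We have $|b|\le21\sqrt d$ and $\mathrm e^{-2}f_0\le f_\eta\le\mathrm e^2f_0$. The density $f_\eta$ is Lipschitz and compactly supported, with Fisher information at most $Kd$ in every unit direction. Its image under any orthogonal projection has the same three properties.*

(ii) *For a universal $L_0$, we have $\pi_{H,\eta}\in\mathcal P_d(L_0)$. Moreover $\bar A=H$, and*

$$\big|\psi(\eta)-|\eta|^2/2\big|\le K|\eta|^4,\qquad|\bar b-\eta|\le K|\eta|^3,\qquad\|\Sigma_\varepsilon-I\|\le K|\eta|^2. \tag{5.1}$$

Fix a procedure. Under $\mathbb P_H$, draw $h$ from $\mathcal N(0,I_d)$ conditioned on $|h|\le R:=\sqrt{n/d}/21$, and then draw the data from $\pi_{H,h/\sqrt n}$. Put

$$T=\sqrt n\,H\hat\theta,\qquad W=n^{-1/2}\sum_{k=1}^nb_k.$$

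**Lemma 2.** $\ \mathbb E_H\min\{1,|T-W|^2/\sqrt d\}\le K(\Delta_{\rm G}+d^2/n)$.

We measure exploration by

$$s_k^2=\frac{|x_k|^2}{|x_k|^2+\lambda^2},\qquad V=\sum_{k=1}^ns_k^2\le n,$$

with $s_k=0$ in rounds where the whole pair is observed.

**Lemma 3.** *For $0<m\le n/\sqrt d$,*

$$\mathbb P_H(V>m)\le K_1\frac{n\Delta_{\rm G}+d^2}{m\sqrt d}.$$

The *$m$-truncation* of a procedure follows it until the first round in which $s_1^2+\dots+s_k^2$ would exceed $m$, and queries $0$ from that round on. The two procedures agree on $\{V\le m\}$.

**Lemma 4.** *Fix $\eta$ and the seed $U$. The density $\ell_H$ of the responses of the $m$-truncation under $\pi_{H,\eta}$ is Lipschitz in $H$. Its score is centered, and*

$$\mathbb E\|\nabla_H\log\ell_H\|_F^2\le Kd^2(m+dr).$$

**Proof of Theorem 1 and of (4.1).** For $m>0$ to be chosen, set

$$\tau=\min\Big\{\sqrt{\frac{d}{m+dr}},\ \frac1{4\sqrt d}\Big\}.$$

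Let $\mathcal H$ be the set of symmetric $H$ with $\|H-I\|\le\tau$. Let $\hat H$ be a measurable minimizer of $H'\mapsto\rho(\hat\nu,\mathcal N(0,H'^{-2}))$ over the compact set $\mathcal H$. The triangle inequality and Lemma 7 give, for $H\in\mathcal H$,

$$\rho\big(\hat\nu,\mathcal N(0,H^{-2})\big)\ge c\,\frac{\|\hat H-H\|_F^2}{\tau\sqrt d}. \tag{5.2}$$

Give $H$ the law of $I+\tau(M^\circ+M^{\circ\top})/12$ with $M\sim f_0$, independently of $\eta$ and $U$. This prior is supported in $\mathcal H$. By Lemma 1(i), its density $q$ on the symmetric matrices is Lipschitz, and $\mathbb E\|\nabla\log q\|_F^2\le Kd^3/\tau^2$.

Let $\tilde H=\hat H$ on $\{V\le m\}$ and $\tilde H=I$ otherwise. This is a function of the truncated transcript. As in the van Trees inequality, integration by parts in $H$ gives

$$\mathbb E\big\langle\tilde H-H,\ \nabla_H\log(q\ell_H)\big\rangle=\frac{d(d+1)}2.$$

By Cauchy–Schwarz, Lemma 4 and the choice of $\tau$,

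$$\mathbb E\|\tilde H-H\|_F^2\ge\frac{c\,d^4}{d^2(m+dr)+d^3/\tau^2}\ge c_1d\tau^2.$$

Squared Frobenius distances within $\mathcal H$ are at most $4d\tau^2$. So if $\mathbb P(V>m)\le c_1/8$, then $\mathbb E\|\hat H-H\|_F^2\ge c_1d\tau^2/2$, and (5.2) yields

$$\mathbb E\,\rho\big(\hat\nu,\mathcal N(0,H^{-2})\big)\ge c_2\min\Big\{1,\frac d{\sqrt{m+dr}}\Big\}. \tag{5.3}$$

This holds for any law of $\eta$. Put $K_2=8K_1/c_1$, let $K_0\ge2K_2$ be a large universal constant, and assume $\Delta_{\rm G}\le1/K_0$.

*Case $n\ge K_0d^2$.* Take $\eta=h/\sqrt n$ as above and $m=K_2(n\Delta_{\rm G}+d^2)/\sqrt d$. Then $m\le n/\sqrt d$, and Lemma 3 gives $\mathbb P(V>m)\le c_1/8$. Since $\Sigma_\infty=H^{-1}\Sigma_\varepsilon H^{-1}$, (5.1) and (F1) give

$$\mathbb E\,\rho\big(\mathcal N(0,\Sigma_\infty),\mathcal N(0,H^{-2})\big)\le\frac{Kd^{3/2}}n\le KK_0^{-1/2}\sqrt{d/n}.$$

Because $m+dr\le2dn$, this is at most half the right side of (5.3) when $K_0$ is large. Hence $\Delta_\Sigma$ is at least half that right side. Substituting $m$ proves (4.1).

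*Case $n<K_0d^2$.* Take $\eta=0$ and $m=n$. Then $V\le m$ surely and $\Sigma_\infty=H^{-2}$. Now (5.3) gives $\Delta_\Sigma\ge c\min\{1,\sqrt{d/r}\}$, which implies (4.1).

Theorem 1 is the case $r=0$. ∎

### 5.2 Proofs of Section 3.2

For the main run, write $u_k=x_k-\theta^\star$ and $t_k=\min\{k,N-k\}+k_0$. The next lemma is proved in Appendix B.

**Lemma 5.** *Assume A1 and A2($L$). For a suitable $C_\star\ge1$, the recursion (3.2) satisfies $\|u_k\|_{L^p}\le C\sqrt{pd/t_k}$ for $k\le N$, and $\|S_N\|_{L^p}\le Cp\sqrt d$.*

**Proof of Theorem 2.** If $n<d^{5/2}$, then $\delta_{n,d}\ge1$ and the first two bounds are trivial. In proving them we may therefore assume $n\ge d^{5/2}$. In that case $dp^{3/2}/\sqrt n\le K\delta_{n,d}$.

*The estimator.* Summing $Y_k=\bar Au_k+\varepsilon_k+(A_k-\bar A)u_k$ over the main run gives

$$\sqrt N\,\bar A(\hat\theta-\theta^\star)=-\frac1{\sqrt N}\sum_{k\le N}\varepsilon_k+D,\qquad D=\frac1{\sqrt N}\Big(S_N-\sum_{k\le N}(A_k-\bar A)u_k\Big).$$

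Since $\sum_k1/t_k\le Kp$, Lemma 5 and (F4) give $\|D\|_{L^p}\le Cp^{3/2}\sqrt{d/n}$. By Markov's inequality, $\mathbb P(|D|>\mathrm e\|D\|_{L^p})\le1/n$.

Let $X=-N^{-1/2}\Sigma_\varepsilon^{-1/2}\sum_{k\le N}\varepsilon_k$, and apply (F3) with $\beta=L^{3/2}\sqrt d$. Its first part gives $\rho(X,\zeta)\le Cd^{7/4}/\sqrt n$. Its second part, together with (F2) for an optimal coupling, gives

$$\rho(X,\zeta)\le\inf_{t>0}\Big\{Kd^{1/4}t+\frac{Cd^2}{nt^2}\Big\}\le\frac{Cd^{5/6}}{n^{1/3}}.$$

Using (F2) once more to absorb $D$, we obtain

$$\rho\big(\sqrt N(\hat\theta-\theta^\star),\mathcal N(0,\Sigma_\infty)\big)\le C\delta_{n,d}. \tag{5.4}$$

So $\nu_\pi$ is within $C\delta_{n,d}$ of $\mathcal N(0,\frac nN\Sigma_\infty)$. By (F1), the latter law is within $3\sqrt d\,m/n$ of $\mathcal N(0,\Sigma_\infty)$. This bounds $\Delta_{\rm G}$.

*The covariance.* This step holds for all $n$ and $d$. The probe matrices $Y_kx_k^\top$ are independent, with mean $\bar A$ and Frobenius norm at most $Cd$. Projection does not increase the error, so $\mathbb E\|\hat A-\bar A\|_F\le Cd/\sqrt m$.

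In the main run $Y_k=\varepsilon_k+A_ku_k$. Lemma 5 and $t_k\ge p$ give

$$\mathbb E\|Y_kY_k^\top-\varepsilon_k\varepsilon_k^\top\|_F\le Cd\sqrt{p/t_k}.$$

Also $\mathbb E\|N^{-1}\sum_k\varepsilon_k\varepsilon_k^\top-\Sigma_\varepsilon\|_F\le Cd/\sqrt N$. Hence $\mathbb E\|\hat\Sigma_\varepsilon-\Sigma_\varepsilon\|_F\le Cd\sqrt{p/n}$.

The matrices $\hat A,\bar A,\hat\Sigma_\varepsilon,\Sigma_\varepsilon$ and their inverses all have norm at most $L$. Therefore (F1) gives

$$\mathbb E\,\rho\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma_\infty)\big)\le C\,\mathbb E\|\hat A-\bar A\|_F+Cd\sqrt{p/n}. \tag{5.5}$$

This bounds $\Delta_\Sigma$. Multiplying both covariances by $n/N$ and using (5.4) bounds $\Delta_{\rm B}$. ∎

**Proof of Corollary 1.** Let $\Delta=\max\{\Delta_{\rm G},\Delta_{\rm B}\}$, so that $\Delta_\Sigma\le2\Delta$. By Theorem 1, either $\Delta\ge c/2$ or $4\Delta^3\ge c^2d^{5/2}/n$. This is the lower bound.

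The upper bound is trivial if $n<64d^{5/2}$. Otherwise apply Theorem 2 with $m=\lceil d^{1/3}n^{2/3}\rceil\le n/2$. ∎

### 5.3 Proofs of Section 4

**Proof of Theorem 3.** It remains to prove (4.2), and it suffices to do so for $d=1$. Indeed, a scalar model can be extended by $d-1$ simulated coordinates with identity matrix and independent random signs as right-hand side. The extension lies in $\mathcal P_d(L)$, and projecting the outputs onto the first coordinate increases neither error.

Let $d=1$ and $m=K_3(n\Delta_{\rm G}+1)$, with $K_3\ge441$ large. Write $\mathbb P_{H,0}$ for the law under $\pi_{H,0}$. We claim that

$$\mathbb P_{H,0}(V>m)\le1/8\qquad\text{for }H\in[3/4,5/4].$$

This is trivial if $m\ge n$. Otherwise $R\ge1$. By (5.1), the density of the data under $\mathbb P_H$ with respect to $\mathbb P_{H,0}$ is then at least

$$(2\pi)^{-1/2}\int_{-1}^1\mathrm e^{-h^2/2-n\psi(h/\sqrt n)}\cosh(hW)\,dh\ge c.$$

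The claim now follows from Lemma 3.

By Lemma 4, the truncated transcripts under $\pi_{H,0}$ and $\pi_{H',0}$ are within total variation $K\sqrt{m+r}\,|H-H'|$. For the original transcripts this bound increases by at most $1/4$. Hence there is a grid $3/4=H_0<\dots<H_J=5/4$, with $J\le K\sqrt{m+r}$, on which consecutive transcript laws are within total variation $1/2$.

Let $\nu_j$ be the sampling law under $\pi_{H_j,0}$. Integrating the triangle inequality against the common part of two consecutive transcript laws gives $2\Delta_{\rm B}\ge\rho(\nu_{j-1},\nu_j)/2$. Summing over $j$,

$$4J\Delta_{\rm B}\ge\rho(\nu_0,\nu_J)\ge\rho\big(\mathcal N(0,\tfrac{16}9),\mathcal N(0,\tfrac{16}{25})\big)-2\Delta_{\rm G}.$$

For small $\Delta_{\rm G}$ the right side exceeds a universal positive constant. This proves (4.2). ∎

**Proof of Proposition 1.** Use all $N=n$ rounds for the main run. With reuse $r$, let $\hat A$ be the projected mean of $r$ observed matrices, so that $\mathbb E\|\hat A-\bar A\|_F\le L\sqrt{d/r}$. With two queries, use the second as a random-sign probe, so that $\mathbb E\|\hat A-\bar A\|_F\le Cd/\sqrt n$. Neither (5.4) nor (5.5) uses independence between $\hat A$ and the main run, and together they give both claims. ∎

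### 5.4 Technical lemmas

We use four published results.

**(F1)** [9, Theorem 1.1]. For $\Sigma,\Sigma'\succ0$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$.

**(F2)** [1, 4]. The $t$-neighborhood of the boundary of a convex set in $\mathbb R^d$ has standard Gaussian measure at most $Kd^{1/4}t$. Consequently,

$$\rho(X,\zeta)\le\rho(X',\zeta)+Kd^{1/4}t+\mathbb P(|X-X'|>t).$$

**(F3)** Let $X=N^{-1/2}\sum_{k\le N}X_k$, where the $X_k$ are i.i.d. and centered, with identity covariance and $|X_k|\le\beta$. Bentkus [4] proved

$$\rho(X,\zeta)\le Kd^{1/4}\,\mathbb E|X_1|^3/\sqrt N\le K\beta d^{5/4}/\sqrt N.$$

For the quadratic Wasserstein distance, Bonis [5, Theorem 1] proved

$$\mathcal W_2(X,\zeta)\le Kd^{1/4}\big\|\mathbb E[X_1X_1^\top|X_1|^2]\big\|_F^{1/2}/\sqrt N\le K\beta\sqrt{d/N}.$$

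**(F4)** Martingale differences $D_k$ in $\mathbb R^d$ satisfy $\|\sum_kD_k\|_{L^p}^2\le(p-1)\sum_k\|D_k\|_{L^p}^2$ for $p\ge2$. This is the vector case of the uniform smoothness inequality in [13].

The following two lemmas are proved in Appendix C.

**Lemma 6.** *For $v\in\mathbb R^d$,*

$$\mathbb P(|\zeta|^2\le d)-\mathbb P(|\zeta+v|^2\le d)\ge c\min\{1,|v|^2/\sqrt d\}.$$

**Lemma 7.** *Let $H,H'$ be symmetric, with $\|H-I\|\le\tau$, $\|H'-I\|\le\tau$ and $0<\tau\le1/(4\sqrt d)$. Then*

$$\rho\big(\mathcal N(0,H^{-2}),\mathcal N(0,H'^{-2})\big)\ge c\,\frac{\|H-H'\|_F^2}{\tau\sqrt d}.$$

## 6 Conclusion

With one query per observation, Gaussian approximation and data-driven approximation of the sampling law compete for the same observations. Their joint minimax rate is $\min\{1,d^{5/6}n^{-1/3}\}$. Thus the exponent $1/3$ of [6], which can be improved for the first task alone, is optimal for the two together. The multiplier bootstrap avoids this barrier by reusing observations.

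Several questions remain open. We have not determined the sharp dimension dependence in (4.2) when $\Delta_{\rm G}$ is much larger than $d^{5/6}n^{-1/3}$. The procedure of Theorem 2 uses the horizon $n$, and a horizon-free version with the same dependence on $d$ would be useful. For nonlinear problems, distant probes also incur a curvature bias, which may change the exponent.

## Appendix A. Proofs of the lemmas of Section 5.1

**Proof of Lemma 1.** (i) Under $g$, the standard bound for Gaussian matrices gives $\mathbb E\|M\|\le1+\sqrt2$. So $\|M\|\le5$ with probability at least $1/2$, and $f_0\le2\chi^2g$. The function $\chi$ is 1-Lipschitz in Frobenius norm, whence

$$\int\frac{\|\nabla f_0\|_F^2}{f_0}\le2\int\|2\nabla\chi-d\,\chi M\|_F^2\,g\le16+4d^2(d+1).$$

By invariance under signed permutations of rows and columns, the Fisher information matrix of $f_0$ is a multiple of the identity. The display bounds this multiple by $12d$.

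The Cramér–Rao inequality now gives $\lambda^2\le12d$, so $|b|\le6\lambda\le21\sqrt d$. Thus $|\langle\eta,b\rangle|\le1$, which gives the bounds on $f_\eta/f_0$. The tilt changes $\nabla\log f_0$ by a constant matrix of Frobenius norm $\lambda|\eta|\le1$. Hence $f_\eta$ has directional Fisher information at most $2\mathrm e^2(12d+1)$.

Marginals of a compactly supported Lipschitz density are again compactly supported and Lipschitz. By Cauchy–Schwarz, marginalization does not increase directional Fisher information.

(ii) The symmetry $M^\circ\mapsto-M^\circ$ preserves $f_\eta$. It gives $\bar A=H$ and

$$\Sigma_\varepsilon=\operatorname{Cov}_\eta(b)+\operatorname{Cov}_\eta(M^\circ\theta^\star),\qquad\theta^\star=H^{-1}\bar b.$$

Let $u$ be a unit vector and $t=\langle\eta,b\rangle\in[-1,1]$. Under $f_0$, the vector $b$ is symmetric, and $f_0\le2g$ gives $\mathbb E_0\langle u,b\rangle^4\le K$. Taylor expansion and Hölder's inequality yield, with universal constants,

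$$\begin{aligned} \mathrm e^{\psi(\eta)}&=\mathbb E_0\cosh t=1+|\eta|^2/2+O(|\eta|^4),\\ \mathrm e^{\psi(\eta)}\langle u,\bar b\rangle&=\mathbb E_0[\langle u,b\rangle\sinh t]=\langle u,\eta\rangle+O(|\eta|^3),\\ \mathrm e^{\psi(\eta)}\,\mathbb E_\eta\langle u,b\rangle^2&=\mathbb E_0[\langle u,b\rangle^2\cosh t]=1+O(|\eta|^2). \end{aligned}$$

In particular $|\theta^\star|\le K|\eta|$. Since $\|M^\circ\|\le6$, (5.1) follows. Finally, $f_\eta\ge\mathrm e^{-2}f_0$ gives $\Sigma_\varepsilon\succeq\operatorname{Cov}_\eta(b)\succeq\mathrm e^{-2}I$. The other conditions of A2($L_0$) follow from $\|H-I\|\le1/4$ and the bounds already obtained. ∎

**Proof of Lemma 2.** We estimate the probability of $\mathcal E=\{|T-2h|^2\le2d\}$ in two ways.

*Conditioning on $h$.* The law of $T$ is within convex distance $\Delta_{\rm G}$ of $\mathcal N(\sqrt n\,\bar b,\Sigma_\varepsilon)$. By (5.1) and (F1), this Gaussian law is within total variation $K(|h|^3+\sqrt d\,|h|^2)/n$ of $\mathcal N(h,I)$. Given $h$, the event $\mathcal E$ says that $T$ lies in a ball.

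The prior of $h$ is within total variation $d/R^2=441d^2/n$ of $\mathcal N(0,I)$. If $h\sim\mathcal N(0,I)$ and $T\mid h\sim\mathcal N(h,I)$, then $T-2h\sim\mathcal N(0,2I)$. Averaging over $h$ therefore gives

$$\mathbb P_H(\mathcal E)\ge\mathbb P(|\zeta|^2\le d)-\Delta_{\rm G}-Kd^2/n. \tag{A.1}$$

*Conditioning on the full data.* The variables $(U,M_1,\dots,M_n)$ determine $T$ and $W$. Given them, the posterior $\mu$ of $h$ has density $w/Z$ with respect to $\mu_0=\mathcal N(W/2,I/2)$, where $Z=\int w\,d\mu_0$ and

$$w(h)=\mathbf 1\{|h|\le R\}\exp\{|h|^2/2-n\psi(h/\sqrt n)\}.$$

By (5.1), $|\log w|\le K|h|^4/n$ on $\{|h|\le R\}$. If $Z\le1$, then $\mathrm{TV}(\mu,\mu_0)\le\int(1-w)_+\,d\mu_0$. If $Z>1$, then $\mathrm{TV}(\mu,\mu_0)\le\int(1-1/w)_+\,d\mu$. In both cases,

$$\mathrm{TV}(\mu,\mu_0)\le\int\frac{|h|^2}{R^2}\,d\mu_0+\frac Kn\int|h|^4\,d(\mu_0+\mu).$$

We have $\mathbb E_H|h|^4\le3d^2$. Also $\mathbb E_H|W|^4\le Kd^2$, by (F4) and the bounds $|b_k|\le21\sqrt d$ and $\sqrt n|\bar b|\le K|h|$. So the expected total variation is at most $Kd^2/n$.

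Under $\mu_0$, the vector $(T-2h)/\sqrt2$ has the law of $\zeta+(T-W)/\sqrt2$. Lemma 6 gives

$$\mathbb P_H(\mathcal E)\le\mathbb P(|\zeta|^2\le d)-c\,\mathbb E_H\min\{1,|T-W|^2/\sqrt d\}+Kd^2/n.$$

Comparing with (A.1) proves the lemma. ∎

**Proof of Lemma 3.** In a query round, put $a_k=(|x_k|^2+\lambda^2)^{1/2}$, and let $\omega_k=(x_k,-\lambda)/a_k$, a unit vector in $\mathbb R^{d+1}$. Then

$$Y_k=Hx_k+a_kM_k\omega_k. \tag{A.2}$$

Let $\mathcal F_k$ be generated by $h$, $U$ and the first $k$ responses. Later rounds depend on $M_k$ only through the $k$-th response. We may therefore generate the transcript first, and then complete each $M_k$ independently from its conditional law given that response. In particular, $b_1,\dots,b_n$ are independent given $\mathcal F_n$, and

$$v_k=\operatorname{tr}\operatorname{Cov}(b_k\mid\mathcal F_n)=\operatorname{tr}\operatorname{Cov}(b_k\mid\mathcal F_k)\le441d.$$

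*Step 1: a distant query hides part of $b_k$.* Fix $\omega=\omega_k$ and let $z=e_{d+1}-\langle e_{d+1},\omega\rangle\omega$, so that $|z|=s_k$. Then

$$b=\lambda\langle e_{d+1},\omega\rangle M\omega+\lambda Mz.$$

The map $M\mapsto M(2\omega\omega^\top-I)$ preserves $f_0$, fixes $M\omega$ and negates $Mz$. Thus under $f_0$, the least mean squared error for predicting $b$ from $M\omega$ is $\lambda^2\mathbb E_0|Mz|^2=d\,s_k^2$. Since $f_\eta\ge\mathrm e^{-2}f_0$,

$$\mathbb E_H[v_k\mid\mathcal F_{k-1}]\ge\mathrm e^{-2}d\,s_k^2. \tag{A.3}$$

This also holds, trivially, when the whole pair is observed.

*Step 2: the hidden variance is small.* Let $v=\sum_kv_k$ and $X=\sqrt n(W-T)$. Given $\mathcal F_n$, the vector $X$ is a constant $x$ plus a sum of independent centered vectors of norm at most $42\sqrt d$. Hence

$$\mathbb E[|X|^2\mid\mathcal F_n]=|x|^2+v,\qquad\mathbb E[|X|^4\mid\mathcal F_n]\le K(|x|^4+v^2+d\,v).$$

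On $\{v\ge d\}$, the Paley–Zygmund inequality gives $\mathbb P(|X|^2\ge v/2\mid\mathcal F_n)\ge c$. With $\Gamma=n\sqrt d$, Lemma 2 then yields

$$\mathbb E_H\min\{v,\Gamma\}\le d+K\,\mathbb E_H\min\{|X|^2,\Gamma\}\le K\sqrt d\,(n\Delta_{\rm G}+d^2). \tag{A.4}$$

*Step 3: from hidden variance to exploration.* Let $\sigma$ be the first $k$ with $v_1+\dots+v_k>\Gamma$, or $n$ if there is none. It is a stopping time, so (A.3) gives

$$\mathbb E_H\sum_{k\le\sigma}d\,s_k^2\le\mathrm e^2\,\mathbb E_H\sum_{k\le\sigma}v_k\le\mathrm e^2\big(\mathbb E_H\min\{v,\Gamma\}+441d\big).$$

Since $\sigma<n$ implies $v>\Gamma$, we also have

$$\min\{d\,V,\Gamma\}\le\sum_{k\le\sigma}d\,s_k^2+\min\{v,\Gamma\}.$$

Combining these bounds with (A.4) and dividing by $d$ gives

$$\mathbb E_H\min\{V,n/\sqrt d\}\le K(n\Delta_{\rm G}+d^2)/\sqrt d.$$

Markov's inequality completes the proof. ∎

**Proof of Lemma 4.** By (A.2), the conditional density of $Y_k$ in a query round is $a_k^{-d}\phi_k((y-Hx_k)/a_k)$. Here $\phi_k$ is the density of $M\omega_k$ under $f_\eta$. Up to an isometry, $M\mapsto M\omega_k$ is an orthogonal projection. So by Lemma 1(i), $\phi_k$ is Lipschitz and compactly supported, with $\int|\nabla\phi_k|^2/\phi_k\le Kd^2$.

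The score of this round is the symmetric part of $-(\nabla\log\phi_k)\,x_k^\top/a_k$. It is conditionally centered because $\int\nabla\phi_k=0$. Its conditional second moment is at most $Kd^2s_k^2$.

A fully observed round is a location model in $H$, with noise density $f_\eta$ after rescaling $b$. Its score is centered, with second moment at most $Kd^3$.

The scores of different rounds are martingale differences, so their second moments add. The truncation has $\sum_ks_k^2\le m$ and at most $r$ fully observed rounds, which gives the bound. For fixed responses, $\ell_H$ is a finite product of bounded Lipschitz functions of $H$. ∎

## Appendix B. Proof of Lemma 5

Assume $k_0\ge2L^4$, so that $\alpha_k\le L^{-3}$. By A2($L$),

$$\|I-\alpha_k\bar A\|\le(1-2\alpha_k/L+\alpha_k^2L^2)^{1/2}\le1-\frac1{k+k_0}. \tag{B.1}$$

The vectors $\xi_k=Y_k-\bar Au_k=\varepsilon_k+(A_k-\bar A)u_k$ are martingale differences. We show by induction that $\|\xi_k\|_{L^p}\le\Lambda\sqrt d$ for a constant $\Lambda$ chosen below. Put

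$$\kappa=(\sqrt{k_0}+\Lambda\sqrt p)\sqrt d.$$

Until that choice is made, $C$ does not depend on $\Lambda$ or $k_0$. Each bound on $\theta_k$ or $S_k$ uses the induction hypothesis only for $\xi_1,\dots,\xi_k$.

*First half.* Here $\theta_k-\theta^\star=(I-\alpha_k\bar A)(\theta_{k-1}-\theta^\star)-\alpha_k\xi_k$. The product of the factors (B.1) over $j+1,\dots,k$ is at most $(j+k_0)/(k+k_0)$. By (F4),

$$\|\theta_k-\theta^\star\|_{L^p}\le\frac{k_0L\sqrt d+2L\Lambda\sqrt{pdk}}{k+k_0}\le\frac{2L\kappa}{\sqrt{k+k_0}}. \tag{B.2}$$

Summing $Y_k=\bar Au_k+\xi_k$ then gives $\|S_{N_1}\|_{L^p}\le C\kappa\sqrt N$.

*Second half.* For $k\ge N_1$, put $q_k=N-k+k_0$. For $k>N_1$ we have $q_k=t_k$ and

$$S_k=(I-\alpha_{N-k}\bar A)S_{k-1}+\bar A(\theta_{N_1}-\theta^\star)+\xi_k.$$

By (B.1), the matrix factor has norm at most $1-1/q_k\le q_k/q_{k-1}$. Iterating and applying (F4),

$$\frac{\|S_k\|_{L^p}}{q_k}\le\frac{\|S_{N_1}\|_{L^p}}{q_{N_1}}+L\|\theta_{N_1}-\theta^\star\|_{L^p}\sum_{j=N_1+1}^k\frac1{q_j}+\Lambda\sqrt{pd}\,\Big(\sum_{j=N_1+1}^k\frac1{q_j^2}\Big)^{1/2}.$$

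The last sum is at most $2/q_k$. By Cauchy–Schwarz, the preceding sum is at most $\sqrt{2N/q_k}$. Also $q_{N_1}\ge\max\{N/2,q_k\}$. Hence

$$\|S_k\|_{L^p}\le C\kappa\sqrt{q_k},\qquad N_1\le k\le N. \tag{B.3}$$

*Closing the induction.* Suppose the hypothesis holds for all $j<k$. By (3.2), (B.2) and (B.3),

$$\|u_k\|_{L^p}\le C_1\kappa/\sqrt{t_k},$$

where $C_1$ depends only on $L$. Since $t_k\ge k_0$,

$$\|\xi_k\|_{L^p}\le L\sqrt d+2LC_1\big(1+\Lambda\sqrt{p/k_0}\big)\sqrt d.$$

Choose $\Lambda=2L(1+2C_1)$ and $C_\star=\max\{2L^4,16L^2C_1^2\}$. The right side is then at most $\Lambda\sqrt d$, which closes the induction.

With these choices $\kappa\le C\sqrt{pd}$. This proves the bound on $u_k$, and (B.3) at $k=N$ proves the bound on $S_N$. ∎

## Appendix C. Proofs of the technical lemmas

**Proof of Lemma 6.** The variable $|\zeta+v|^2$ has law $\chi^2_{d+2J}$, where $J$ is Poisson with mean $a=|v|^2/2$. We have

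$$w_j:=\mathbb P(\chi^2_{d+2j}\le d)-\mathbb P(\chi^2_{d+2j+2}\le d)=\frac{\mathrm e^{-d/2}(d/2)^{d/2+j}}{\Gamma(d/2+j+1)}.$$

Stirling's formula gives $w_0\ge c/\sqrt d$. For $j\le\sqrt d$,

$$w_j/w_0=\prod_{i=1}^j(1+2i/d)^{-1}\ge\mathrm e^{-2}.$$

The difference in the lemma equals $\mathbb E\sum_{j<J}w_j$, so it is at least $c\,\mathbb E\min\{1,J/\sqrt d\}$. Finally,

$$\mathbb E\min\{1,J/\sqrt d\}\ge1-\mathbb E\,\mathrm e^{-J/\sqrt d}=1-\exp\{-a(1-\mathrm e^{-1/\sqrt d})\}\ge\tfrac14\min\{1,a/\sqrt d\}.$$

This proves the lemma. ∎

**Proof of Lemma 7.** Assume $H\ne H'$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $H'^{-1}H^2H'^{-1}$. They lie in $[9/25,25/9]$, so

$$\sum_i|\log\mu_i|\ge c\|H^2-H'^2\|_*.$$

With $E=H-H'$,

$$2\tau\|H^2-H'^2\|_*\ge\operatorname{tr}\big(E(H^2-H'^2)\big)=\operatorname{tr}\big(E^2(H+H')\big)\ge\|E\|_F^2.$$

Also $\|E\|_F^2/(\tau\sqrt d)\le4\tau\sqrt d\le1$. It therefore suffices to bound the distance below by $c\min\{1,d^{-1/2}\sum_i|\log\mu_i|\}$.

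A linear change of variables turns the two laws into $\mathcal N(0,I)$ and $\mathcal N(0,\operatorname{diag}(\mu_i))$. Exchanging the laws inverts every $\mu_i$. So we may assume that $\mu_1,\dots,\mu_k>1$ and

$$a:=\sum_{i\le k}\log\mu_i\ge\tfrac12\sum_{i\le d}|\log\mu_i|.$$

Consider the convex cylinder $\{z:\sum_{i\le k}z_i^2\le k\}$. Its probability under the second law is the standard Gaussian measure of the ellipsoid $\{\sum_{i\le k}\mu_iz_i^2\le k\}$ in $\mathbb R^k$. Among sets of a given volume, the centered ball has the largest Gaussian measure. This probability is therefore at most $\mathbb P(\chi_k^2\le k\mathrm e^{-a/k})$, which is Okamoto's inequality [17].

The distance is thus at least $\mathbb P(k\mathrm e^{-a/k}<\chi_k^2\le k)$. This interval has length at least $\frac12\min\{a,\sqrt k\}$. By Stirling's formula, the $\chi_k^2$ density is at least $c/\sqrt k$ on $[k-\sqrt k/2,k]$. Hence the distance is at least $c\min\{1,a/\sqrt k\}\ge c\min\{1,a/\sqrt d\}$. ∎
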